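# Personalized Alignment Without User Diversity: A Necessary and Sufficient Condition for Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy personalized alignment is known to have bounded temperature-zero regret when every model in the fitted class has a uniform reward gap, and this behavior has been attributed to user diversity. We remove both assumptions. For any compact class, a gap at the true reward alone gives bounded regret, with a constant that improves on the known one and is sharp in the tilt parameter. For analytic classes, including smooth neural representations, we determine the order of the regret without a uniform gap or margin condition. At almost every truth, greedy learning has regret $O(\log T)$. Under a mild condition that holds for all finite response sets, its regret has the order of an explicit *near-tie integral*, and no learner has smaller order except on a null set of truths. Convergence of this integral is therefore necessary and sufficient for bounded regret. The criterion is checked one user at a time and does not involve the span of the user heads.

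## 1 Introduction

A common way to adapt a language model to many users is to learn one reward representation and give each user a linear head on top of it (Bose et al., 2025; Shenfeld et al., 2025). The platform refits this model as choices arrive and samples responses from the corresponding KL-regularized policy. A basic question is whether the total loss from ranking the wrong response first stays bounded.

The best available answers are due to Kang (2026a,b). Both papers prove bounded regret when *every* model in a compact class separates its best response from the others by a fixed amount. For the personalized model, Kang (2026b) also states that a user-diversity condition is necessary and sufficient. These results leave two difficulties. First, a connected class satisfies the gap assumption only if all its models make the same recommendations, so ordinary linear and neural classes are excluded. Second, the gap assumption already implies the diversity condition, so the necessity statement applies to no class (Proposition 4.2).

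This paper gives a characterization that covers ordinary classes. It has three parts.

1. **A gap at the truth suffices** (Theorem 4.1). The class only needs to be compact, and ties are allowed. With slate size $K$, tilt $\eta$ and reward bound $B$, the factor $e^{4K\eta B}$ in the earlier bound becomes at most $e^{2(\eta+2)B}$. The dependence on the inverse loss gap falls from quadratic to linear.
2. **Near-ties determine the regret** (Theorem 4.6, the main result). For analytic classes we define an explicit integral $\mathfrak C_p(T)$. At almost every truth $p$, under a mild condition on the responses, greedy learning has regret $O(1+\mathfrak C_p(T))$, and any given learner has regret at least $c\,\mathfrak C_p(T)-O(1)$ at every horizon. Each rate $(\log T)^\alpha$ with $0\le\alpha\le1$ occurs.
3. **The rank of the heads does not matter** (Corollary 4.8). For linear representations and any nonzero heads, including identical ones, regret is generically bounded exactly when each user has a finite inverse-gap moment.

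Section 2 describes the model, and Section 3 the regret criterion and assumptions. Section 4 contains the online results and Section 5 their offline consequences. Section 6 gives examples. Related work is in Appendix A, and complete proofs are in Appendices B–D.

## 2 Setup

### 2.1 Interaction model

We use the model of Kang (2026b). Each round brings an independent pair $Z=(X,I)\sim d_0\times\rho$, consisting of a context and a user $I\in\{1,\dots,U\}$. Responses lie in a separable metric space. A reference policy $\pi_0(\cdot\mid x)$ is given, and $\mathcal A_0(z)$ denotes its topological support at $z=(x,i)$. All suprema and maxima over responses range over $\mathcal A_0(z)$.

### 2.2 Preference model and feedback

A parameter $p\in\mathcal P$ specifies a representation $h_{\theta_p}:\mathbb R^d\to\mathbb R^J$ and heads $\Lambda_p=[\lambda_{1,p},\dots,\lambda_{U,p}]$. Given a bounded embedding $\psi(x,a)\in\mathbb R^d$, its score is

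$$
R_p(z,a)=\langle\lambda_{i,p},\bar\phi_p(x,a)\rangle,\qquad
\bar\phi_p(x,a)=h_{\theta_p}(\psi(x,a))-\mathbb E_{A\sim\pi_0(\cdot\mid x)}h_{\theta_p}(\psi(x,A)).
$$

Write $\mathcal F=\{R_p:p\in\mathcal P\}$. On a slate $\mathbf a=(a_1,\dots,a_K)$ with $K\ge2$, a score $R$ defines the multinomial logit (MNL) law

$$
P_R(k\mid z,\mathbf a)=\frac{e^{R(z,a_k)}}{\sum_{j=1}^K e^{R(z,a_j)}}.
$$

Under truth $p$, the user's choice is drawn from $P_{R_p}$.

## 3 Decision framework

### 3.1 Temperature-zero regret

A *selector* is a measurable map $s$ with $s(z)\in\mathcal A_0(z)$. As in Kang (2026a,b), maxima of scores are assumed to be attained and all selections to be measurable. Let $a_R$ be a maximizing selector for $R$, and put $a_p=a_{R_p}$. Define

$$
v_p(z)=\max_aR_p(z,a),\qquad \Delta_p(z,a)=v_p(z)-R_p(z,a),\qquad \mathcal G_p(s)=\mathbb E\,\Delta_p(Z,s(Z)).
$$

We abbreviate $\mathcal G_p(R)=\mathcal G_p(a_R)$.

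A *learner* $\mathsf A$ chooses each slate in $\mathcal A_0(Z_t)^K$ as a function of the history, the current pair $Z_t$ and a random seed. After $t$ rounds it outputs a selector $s_t$. Its regret is

$$
\operatorname{Regret}^{\mathsf A}_p(T)=\sum_{t=0}^{T-1}\mathbb E_p\,\mathcal G_p(s_t).
$$

Our lower bounds hold for all such learners, including those that know $d_0$ and $\rho$. No likelihood-ratio constraint is placed on their slates.

### 3.2 Structural regularity conditions

For scores, let $\|R\|_\infty=\sup_{z,a}|R(z,a)|$ and $\|R\|_2^2=\mathbb E\,R(Z,A)^2$, where $A\sim\pi_0(\cdot\mid X)$. Vector norms are written $|\cdot|_1$, $|\cdot|_2$ and $|\cdot|_\infty$.

**(C1) Compact continuous class.** The set $\mathcal P$ is a compact metric space, the features $\bar\phi_p$ are uniformly bounded, and $p\mapsto R_p$ is continuous in $\|\cdot\|_\infty$. For each $p$, the map $R_p(z,\cdot)$ is continuous for almost every $z$.

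This follows from the condition of the same name in Kang (2026b), and we assume it throughout. Let $B>0$ bound $\|R_p\|_\infty$, and let $\Delta_{\max}\le2B$ bound all gaps. Let $\mathcal N(\epsilon)$ be the smallest size of an $\epsilon$-net of $(\mathcal F,\|\cdot\|_\infty)$ with centers in $\mathcal F$.

**(C2) Class-wide gap.** There is $\Delta_{\min}>0$ such that, for every $p\in\mathcal P$ and almost every $z$, all $a\ne a_p(z)$ satisfy $\Delta_p(z,a)\ge\Delta_{\min}$.

This is the assumption of Kang (2026a,b), and we use it only for comparison. Under (C2), two scores at distance less than $\Delta_{\min}/2$ have the same selector. The selector is therefore constant on each connected component of $\mathcal P$.

**(C3) Analytic parameterization.** The set $\mathcal P$ lies in a connected open set $O\subset\mathbb R^D$. The map $p\mapsto R_p$ extends to a map on $O$ that is real-analytic in $\|\cdot\|_\infty$ and has the continuity in $a$ required by (C1).

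This holds for $p=(\theta,\Lambda)$ whenever $h_\theta(\zeta)$ is jointly analytic in $(\theta,\zeta)$ and $\psi$ is continuous in $a$. Indeed, Cauchy's estimates are uniform over the bounded range of $\psi$. Examples include linear representations and networks with tanh, softplus or GELU activations. The parameter need not be identifiable.

Under (C3), "almost every $p$" refers to Lebesgue measure on the interior of $\mathcal P$. We fix $L_1,L_2>0$ with $|\nabla R_p(z,a)|_2\le L_1$ and $\|\nabla^2R_p(z,a)\|_{\rm op}\le L_2$ on $\mathcal P$. Derivatives are taken in $p$, with the response held fixed.

### 3.3 Reference-slate MNL loss

The excess log-loss of $R$ on slates $\mathbf A\sim\pi_0(\cdot\mid X)^{\otimes K}$ is

$$
\mathcal K_p(R)=\mathbb E\,\operatorname{KL}\big(P_{R_p}(\cdot\mid Z,\mathbf A)\,\|\,P_R(\cdot\mid Z,\mathbf A)\big).
$$

## 4 Online alignment

### 4.1 Greedy learning

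Fix $\eta\ge0$. The greedy learner ERM starts from $\widehat R_0=0$. In round $t$ it draws $K$ independent responses from the distribution proportional to $e^{\eta\widehat R_{t-1}(Z_t,a)}\pi_0(da\mid X_t)$. It observes the choice $Y_t$, fits

$$
\widehat R_t\in\arg\min_{R\in\mathcal F}\sum_{s=1}^t-\log P_R(Y_s\mid Z_s,\mathbf A_s),
$$

and outputs $a_{\widehat R_t}$. This is the learner of Kang (2026b), unchanged. Put

$$
\chi=\exp\big(2B\min\{K\eta,\ \eta+2\}\big).
$$

### 4.2 Bounded regret from a gap at the truth

For $\Delta_0>0$, let $\mathcal P_{\Delta_0}$ be the set of $p$ such that, for almost every $z$, no response has $0<\Delta_p(z,a)<\Delta_0$. The learner still fits over all of $\mathcal P$ and does not know $\Delta_0$.

**Theorem 4.1 (Bounded regret without diversity or a class-wide gap).** *Assume (C1) and fix $\Delta_0>0$. There is $\gamma_0>0$ such that, for $p\in\mathcal P_{\Delta_0}$ and $R\in\mathcal F$,*

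$$
\mathcal G_p(R)>0\ \Longrightarrow\ \mathcal K_p(R)\ge\gamma_0 .
$$

*For any such $\gamma_0$, with $\gamma=\gamma_0/\chi$,*

$$
\sup_{p\in\mathcal P_{\Delta_0}}\ \sup_{T\ge1}\ \operatorname{Regret}^{\rm ERM}_p(T)\le \Delta_{\max}\Big[1+\frac{16(1+2B)}{\gamma}\big(1+\log\mathcal N(\gamma/12)\big)\Big].
$$

*Proof sketch.* Compactness gives $\gamma_0$. Comparing variances transfers this gap to the learner's slates with only one likelihood-ratio factor. An exponential martingale then gives tails whose exponent is linear in $\gamma$. See Appendix C.1.

Under (C2) we have $\mathcal P_{\Delta_{\min}}=\mathcal P$, and $\gamma_0$ can be taken to be the loss gap in Theorem 4.4 of Kang (2026b). In that theorem the corresponding term in the bracket is at least

$$
\frac{128(\log K+2B)^2}{\gamma'^2}\log\big(2\mathcal N(\gamma'/32)\big),\qquad \gamma'=e^{-2K\eta B}\gamma_0 .
$$

Whenever some model has positive regret, $\gamma'\le\gamma\le\log K+2B$. Our bound is then smaller for all values of the parameters. Example 6.4 shows that its growth $e^{2\eta B}$ in $\eta$ is attained.

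We next consider the diversity condition. Kang (2026b) defines $\mathfrak d(r;\varepsilon)$ as the infimum of $\mathbb E\langle\lambda_{I,p},(\bar\phi_q-\bar\phi_p)(X,A)\rangle^2$ over pairs with $\max_i|\lambda_{i,q}-\lambda_{i,p}|_2\le r$ and $\mathcal G_p(R_q)\ge\varepsilon$. Diversity means that $\liminf_{r\downarrow0}\mathfrak d(r;\varepsilon)>0$ at a particular $\varepsilon>0$.

**Proposition 4.2 (The diversity condition is automatic).** *Under (C1) and (C2), $\liminf_{r\downarrow0}\mathfrak d(r;\varepsilon)>0$ for every $\varepsilon>0$.*

The hypotheses of the logarithmic lower bound in Kang (2026b, Theorem 4.5) are therefore never met. This can also be deduced by combining Lemma F.1 of that paper with its fixed-scale characterization. The following lower bound applies to ordinary classes.

**Proposition 4.3 (Minimax lower bound).** *Suppose that $\mathcal F$ contains the line segment between two scores that have no common zero-regret selector. Then there is $c>0$ such that, for all large $T$,*

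$$
\inf_{\mathsf A}\sup_{p\in\mathcal P}\operatorname{Regret}^{\mathsf A}_p(T)\ge c\log T .
$$

Both propositions are proved in Appendix C.1. Scores are linear in the heads. Such a segment therefore exists as soon as, for one representation, the heads range over a convex set containing two points with no common optimal selector. For these classes regret cannot be bounded uniformly in $p$, so the question is *which truths* have bounded regret.

### 4.3 Near-tie condition

Assume (C3). The sensitivity of the comparison between $a$ and the best response is

$$
g_p(z,a)=\big|\nabla R_p(z,a)-\nabla R_p(z,a_p(z))\big|_\infty .
$$

**Definition 4.4 (Near-tie integral).** For $\delta>0$ and $T\in[1,\infty]$, let

$$
w_p(z,\delta)=\sup_a\{\delta\,g_p(z,a)-\Delta_p(z,a)\},\qquad W_p(\delta)=\mathbb E\,w_p(Z,\delta),\qquad \mathfrak C_p(T)=\int_1^TW_p(t^{-1/2})\,dt .
$$

The truth $p$ satisfies the *near-tie condition* if $\mathfrak C_p(\infty)<\infty$.

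To first order, $w_p(z,\delta)$ is the largest lead that a parameter error of size $\delta$ can give to a competitor of the best response. It is nonnegative, nondecreasing in $\delta$, and at most $2L_1\delta$.

With the conventions $0/0=0$ and $g^2/0=\infty$ for $g>0$, we have $\int_0^\infty(gt^{-1/2}-\Delta)_+\,dt=g^2/\Delta$. If the response sets have bounded size, it follows that

$$
\mathfrak C_p(\infty)<\infty\iff \mathbb E\max_a\frac{g_p(Z,a)^2}{\Delta_p(Z,a)}<\infty. \tag{1}
$$

**Lemma 4.5 (Quadratic bound).** *Under (C3), for almost every $p$ there is $N_p<\infty$ with $W_p(\delta)\le N_p\delta^2$ for all $\delta>0$. In particular, $\mathfrak C_p(T)\le N_p\log T$.*

*Proof.* See Appendix C.2.

One more definition is needed to control the curvature of the parameterization. Let $\kappa_p(z)$ be the number of integers $m$ for which some response has $2^m<\Delta_p(z,a)\le2^{m+1}$. Set

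$$
\mathcal P_{\rm fin}=\{p\in\mathcal P:\mathbb E\,\kappa_p(Z)<\infty\}.
$$

If $\mathbb E|\mathcal A_0(Z)|<\infty$, as for token sequences of bounded length, then $\mathcal P_{\rm fin}=\mathcal P$. For infinite response sets, $\mathcal P_{\rm fin}$ contains every truth whose infimal positive gap has an integrable logarithm. In particular, it contains every $\mathcal P_{\Delta_0}$.

### 4.4 Main result

**Theorem 4.6 (The order of the regret).** *Assume (C1) and (C3).*

1. *For almost every $p$ there is $C_p<\infty$ such that $\mathbb E_p\mathcal G_p(\widehat R_t)\le C_p/t$ for all $t\ge1$. Hence $\operatorname{Regret}_p^{\rm ERM}(T)=O(\log T)$.*
2. *For almost every $p\in\mathcal P_{\rm fin}$ there is $C_p<\infty$ such that, for all $T\ge1$,*
$$
\operatorname{Regret}^{\rm ERM}_p(T)\le C_p\big(1+\mathfrak C_p(T)\big).
$$
3. *For every learner $\mathsf A$ and almost every $p\in\mathcal P_{\rm fin}$ there is $C_{p,\mathsf A}<\infty$ such that, for all $T\ge1$,*
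$$
\operatorname{Regret}^{\mathsf A}_p(T)\ge\frac{10^{-7}}{DL_1^2}\,\mathfrak C_p(T)-C_{p,\mathsf A}.
$$

*Proof sketch.* At almost every truth, each nearby score is represented by a nearby parameter, even if the model is not identifiable. This gives sub-Gaussian estimation error at scale $t^{-1/2}$, and the upper bounds follow. For the lower bound, we partition each coordinate line into nested intervals. Convexity forces the learner to incur regret on one ninth of every interval during a matching window of time. A supermartingale argument shows that almost every truth falls in its share of these ninths. See Appendices C.3 and C.4.

**Corollary 4.7 (Necessity and sufficiency).** *Assume (C1) and (C3), and fix any learner $\mathsf A$. For almost every $p\in\mathcal P_{\rm fin}$,*

$$
1+\operatorname{Regret}^{\rm ERM}_p(T)=\Theta\big(1+\mathfrak C_p(T)\big)=O\big(1+\operatorname{Regret}^{\mathsf A}_p(T)\big).
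$$

*At these truths, ERM has bounded regret if and only if the near-tie condition holds. If the condition fails, $\mathsf A$ has unbounded regret as well.*

*Proof.* Combine part 2 with part 3, applied to both ERM and $\mathsf A$. ∎

The exceptional null set must depend on the learner, because a learner that always outputs $a_{p_0}$ has no regret at $p_0$. Example 6.5 shows that part 3 can fail outside $\mathcal P_{\rm fin}$.

When $U\ge J$, head matrices of deficient rank form a null set. One might therefore suspect that diversity matters inside the exceptional set. For linear representations, which include the bilinear model simulated by Kang (2026b), it does not. For $m\in\mathbb R^d$, let $a_m(x)$ maximize $\langle m,\psi(x,a)\rangle$, and define

$$
\mathfrak I(m)=\mathbb E\max_a\frac{|\psi(X,a_m(X))-\psi(X,a)|_\infty^2}{\langle m,\psi(X,a_m(X))-\psi(X,a)\rangle}.
$$

**Corollary 4.8 (A user-by-user criterion).** *Let $h_\theta(\zeta)=\theta\zeta$ and $\mathcal P=\Theta\times\Xi$, where $\Theta\subset\mathbb R^{J\times d}$ and $\Xi\subset\mathbb R^{J\times U}$ are compact. Suppose that the response sets have bounded size and that $\rho(i)>0$ for all $i$. Fix any $\Lambda\in\Xi$ with nonzero columns, of any rank, and any learner $\mathsf A$. For almost every $\theta$ in the interior of $\Theta$,*

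$$
\sup_T\operatorname{Regret}^{\rm ERM}_{(\theta,\Lambda)}(T)<\infty\iff\mathfrak I(\theta^\top\lambda_i)<\infty\ \text{ for every user }i .
$$

*When the right side fails, $\mathsf A$ has unbounded regret, even if it is told $\Lambda$.*

The function $\mathfrak I$ does not depend on $U$, $J$ or $\Lambda$. The proof is in Appendix C.5.

## 5 Offline alignment

In the offline problem, the learner receives $n$ independent observations whose slates are drawn from $\pi_0$. Let $\mathcal R_p^{\rm off}(n)$ be the expected one-step regret of exact ERM on these data.

**Corollary 5.1 (Offline accuracy).** *Assume (C1).*

1. *For $p\in\mathcal P_{\Delta_0}$ and $\gamma_0$ as in Theorem 4.1,*
$$
\mathcal R^{\rm off}_p(n)\le\Delta_{\max}\,\mathcal N(\gamma_0/12)\exp\Big(-\frac{\gamma_0n}{16(1+2B)}\Big).
$$
2. *Under (C3), $\mathcal R^{\rm off}_p(n)=O(1/n)$ for almost every $p$.*
3. *Under (C3), fix any offline learner. For almost every $p\in\mathcal P_{\rm fin}$ with $\mathfrak C_p(\infty)=\infty$, its expected regret is not summable in $n$.*

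Part 1 gives sample complexity $O(\log(1/\varepsilon))$ without (C2). Its exponent is linear in $\gamma_0$, whereas that of Kang (2026b, Corollary 5.2) is quadratic. Part 3 rules out exponential decay when the near-tie condition fails. The proof is in Appendix D.

## 6 Examples

The calculations for these examples are in Appendix D.

**Example 6.1 (Identical users, bounded regret).** If there are finitely many contexts and responses, ERM has bounded regret at every truth of every class satisfying (C1). This includes truths at which all heads coincide.

**Example 6.2 (Diverse users, logarithmic regret).** Let $U=J=2$, with $\rho$ uniform, $X$ uniform on the unit circle, and $\pi_0$ uniform on $\{\pm1\}$. Let $R_\Lambda(z,a)=a\langle\lambda_i,x\rangle$, where $\Lambda$ ranges over a small cube around the identity. The heads have full rank throughout the class. Nevertheless, every learner has regret $\Omega(\log T)$ at almost every truth.

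**Example 6.3 (Intermediate rates).** Fix $\alpha\in(0,1)$. Let $\pi_0$ be uniform on $\{\pm1\}$, and let $R_p(x,a)=a(p-x)/2$ for $p\in[0,1]$. To draw $X$, pick $n\ge1$ with probability $\mu_n\propto n^{\alpha-2}$, and then pick a uniform point of $2^{-n}\mathbb Z\cap[0,1)$. At almost every truth, ERM has regret $\Theta((\log T)^\alpha)$, and any given learner has regret $\Omega((\log T)^\alpha)$. Thus there is no dichotomy between bounded and logarithmic regret.

**Example 6.4 (Sharpness in the tilt).** Take one context, one user, two responses, uniform $\pi_0$, and $\mathcal F=\{(B,-B),(-B,B)\}$. Then $\sup_T\operatorname{Regret}_p^{\rm ERM}(T)\ge BK^{-2}e^{2(\eta-1)B}$. For fixed $B$ and $K$, this matches Theorem 4.1 as $\eta\to\infty$.

**Example 6.5 (Infinitely many gap scales).** Let the responses be $[0,1]$ together with an isolated point $\star$, and let $\pi_0$ have full support. Before centering, let $R_p(\star)=0$ and $R_p(a)=-(p-a)^2$ for $p,a\in[0,1]$. Then $\mathfrak C_p(T)=\log T+O(1)$ at every interior $p$, yet always recommending $\star$ has zero regret.

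## 7 Conclusion

At almost every truth of an analytic personalized model with finitely many responses, near-ties determine the order of the regret, and greedy learning attains that order. A class-wide gap is unnecessary. Full-rank heads are neither necessary nor sufficient for bounded regret.

The constants $C_p$ in Theorem 4.6 are not uniform in $p$, and the composition of the user population may affect them. Nonsmooth representations such as ReLU networks are covered by Theorem 4.1 but not by Theorem 4.6. As in the earlier work, all upper bounds concern exact ERM.

## References

- Barron, A. and Hengartner, N. (1998). Information theory and superefficiency. *Annals of Statistics* 26.
- Bastani, H., Bayati, M. and Khosravi, K. (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.
- Bose, A. et al. (2025). LoRe: Personalizing LLMs via low-rank reward modeling. Preprint.
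- Du, S., Hu, W., Kakade, S., Lee, J. and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
- Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Goldenshluger, A. and Zeevi, A. (2009). Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability* 19, 1603–1633.
- Kang, E. H. (2026a). Demystifying the unreasonable effectiveness of greedy alignment methods. arXiv:2604.17207.
- Kang, E. H. (2026b). Personalized alignment revisited: The necessity and sufficiency of user diversity. arXiv:2605.09119.
- Lattimore, T. and Munos, R. (2014). Bounded regret for finite-armed structured bandits. arXiv:1411.2919.
- Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1.
- *Minimum information for bounded regret: Greedy maximum-likelihood learning with deterministic feedback* (2026). arXiv:2612.30808.
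- Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* 30.
- Sard, A. (1942). The measure of the critical values of differentiable maps. *Bulletin of the AMS* 48.
- Shenfeld, I. et al. (2025). Language model personalization via reward factorization. Preprint.
- Slivkins, A., Xu, Y. and Zuo, S. (2025). Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
- van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- Wang, S., Blanchet, J. and Glynn, P. (2026). Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361.
- Wang, Z., Hong, H. and Wang, H. (2026). When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564.
- Wu, D. et al. (2025). Greedy sampling is provably efficient for RLHF. *NeurIPS*.

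## Appendix A. Related works

**Greedy alignment.** The model, the learner and the regret criterion are those of Kang (2026a,b). Bounded regret under (C1) and (C2) without diversity already follows from Kang (2026a), by treating $(x,i)$ as the context. We do not claim that statement as new. The variance bound for the MNL loss and the use of continuity on the reference support also come from those papers. Wu et al. (2025) and Wang, Hong and Wang (2026) study KL-regularized regret, which is a different criterion. The latter paper transfers squared errors between Gibbs policies with one likelihood-ratio factor, as Lemma B.2 does for variances.

**Margin conditions.** Goldenshluger and Zeevi (2009) showed that minimax regret in a bandit with covariates can be finite or growing, depending on the covariate mass near the decision boundary. This is the closest antecedent of the near-tie condition. Bastani et al. (2021) obtain constant greedy regret when the margin exponent exceeds one. Wang, Blanchet and Glynn (2026) give minimax rates for continuous actions under growth and margin assumptions. These works assume a margin exponent. Theorem 4.6 assumes none and concerns individual truths.

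**Structured bandits.** Bounded regret and the success of greedy learning are studied by Lattimore and Munos (2014), by Slivkins et al. (2025), and in arXiv:2612.30808. In those problems the action that gathers information is also the action charged with regret. Here the two are separate.

**Task diversity.** Diversity is used in transfer learning to control error on a new task (Du et al., 2021). In the present problem, regret is measured on the users who supply the feedback. A representation direction that none of them can detect does not affect their rewards.

**Proof techniques.** Lower bounds outside a null set of parameters go back to Le Cam (1953) and Rissanen (1984); see also Barron and Hengartner (1998). Part 3 of Theorem 4.6 is a result of this kind for decision regret, where the rate varies with the truth. Its proof uses the shifted-grid device from harmonic analysis and a weighted form of Lévy's conditional Borel–Cantelli lemma. Proposition 4.3 is an averaged two-point argument. The likelihood tail bounds follow standard localization methods (van de Geer, 2000).

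## Appendix B. Technical lemmas

Besides elementary inequalities and the analytic inverse function theorem, we use three classical facts.

- A convex function on an open convex subset of $\mathbb R^D$ has a second-order Taylor expansion at almost every point (Alexandrov's theorem; Evans and Gariepy, 1992, §6.4).
- The critical values of a $C^\infty$ map between Euclidean spaces form a null set (Sard, 1942).
- A real-analytic function on a connected open set either vanishes identically or has a null zero set.

Let $\mathbb B$ be the $\|\cdot\|_\infty$-closed span of the scores $R_p$. Under (C3), the span is taken over all $p\in O$.

**Lemma B.1 (Comparison of norms).** *After a null set of pairs $z$ is discarded, $\|\cdot\|_2$ is a norm on $\mathbb B$. For each $\epsilon>0$ there is then $\delta>0$ such that $\|R-R'\|_\infty\ge\epsilon$ implies $\|R-R'\|_2\ge\delta$ for $R,R'\in\mathcal F$.*

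*Proof.* The span of the scores is separable. Let $(f_n)$ be dense in it. Discard the pairs $z$ at which some $f_n(z,\cdot)$ is discontinuous, or at which some $\sup_a|f_n(z,a)|$ exceeds its essential supremum over $z$. By density, every $f\in\mathbb B$ now has continuous sections and satisfies $\|f\|_\infty=\operatorname{ess\,sup}_z\sup_a|f(z,a)|$.

If $\|f\|_2=0$, then for almost every $z$ the section $f(z,\cdot)$ vanishes $\pi_0$-almost surely. By continuity it vanishes on the support, so $f=0$. The second claim follows from compactness of $\{(R,R')\in\mathcal F^2:\|R-R'\|_\infty\ge\epsilon\}$. ∎

We discard this null set from now on. This changes no probability or regret and increases no covering number.

For ERM under truth $p$, let $\mathscr H_t$ be the history after $t$ rounds. Define

$$
\xi_t(R)=\log\frac{P_{R_p}(Y_t\mid Z_t,\mathbf A_t)}{P_R(Y_t\mid Z_t,\mathbf A_t)},\qquad k_t(R)=\mathbb E_p[\xi_t(R)\mid\mathscr H_{t-1}].
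$$

Both quantities are $2$-Lipschitz in $\|\cdot\|_\infty$. By definition of ERM, $\sum_{s\le t}\xi_s(\widehat R_t)\le0$.

**Lemma B.2 (Information per round).** *Let $p,q\in\mathcal P$ and $R\in\mathcal F$.*

1. *$\mathcal K_p(R)\ge\frac14e^{-2B}\|R-R_p\|_2^2$.*
2. *$k_t(R)\ge\mathcal K_p(R)/\chi$ almost surely.*
3. *For any learner, the laws of its seed and first $t$ observations under $p$ and under $q$ are within total variation distance $\frac12\sqrt t\,\|R_p-R_q\|_\infty$.*

*Proof.* Let $f=R-R_p$. On a fixed slate, Taylor's formula for the log-partition function gives

$$
\operatorname{KL}(P_{R_p}\|P_R)=\int_0^1(1-u)\operatorname{Var}_{k\sim P_{R_p+uf}}f(z,a_k)\,du. \tag{2}
$$

The choice probabilities in (2) lie between $e^{-2B}/K$ and $e^{2B}/K$. Since $\operatorname{Var}f=\min_c\mathbb E(f-c)^2$, the right side lies between $\frac12e^{-2B}$ and $\frac12e^{2B}$ times the variance under a uniform index. For an i.i.d. slate from $\pi$, this last variance has mean $\frac{K-1}K\operatorname{Var}_\pi f$. As $f$ is centered, we obtain

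$$
\tfrac{K-1}{2K}e^{-2B}\|f\|_2^2\le\mathcal K_p(R)\le\tfrac{K-1}{2K}e^{2B}\|f\|_2^2 .
$$

This proves part 1.

The greedy policy $\pi$ satisfies $d\pi/d\pi_0\ge e^{-2\eta B}$. Hence $\operatorname{Var}_\pi f\ge e^{-2\eta B}\operatorname{Var}_{\pi_0}f$, which gives $k_t(R)\ge e^{-2\eta B-4B}\mathcal K_p(R)$. Comparing the laws of entire slates gives $k_t(R)\ge e^{-2K\eta B}\mathcal K_p(R)$. Together these prove part 2.

By (2), each round contributes at most $\frac12\|R_p-R_q\|_\infty^2$ to the divergence between histories. The chain rule and Pinsker's inequality give part 3. ∎

**Lemma B.3 (Likelihood tails).** *Let $\beta=1/(4+8B)$ and $\gamma>0$.*

1. *If $R\in\mathcal F$ and $k_s(R)\ge\gamma$ almost surely for all $s$, then $\mathbb P_p\big(\sum_{s\le t}\xi_s(R)\le tx\big)\le e^{-\beta t(\gamma/2-x)}$ for every real $x$.*
2. *$\mathbb P_p\big(\mathcal K_p(\widehat R_t)\ge\chi\gamma\big)\le\mathcal N(\gamma/12)\,e^{-\beta\gamma t/4}$.*

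*Proof.* Let $\varphi(y)=e^{-y}-1+y$. Then $\varphi(y)\le y^2$ for $|y|\le1$. Also $\varphi(y)\ge y^2/(2+|y|)$ for all $y$. For $y\le0$ this follows from $\varphi(y)\ge y^2/2$. For $y\ge0$ it is equivalent to $(2+y)e^{-y}-2+y\ge0$, and this function vanishes at zero and is nondecreasing.

Since $|\xi_s|\le4B$, we get $\varphi(\beta\xi_s)\le\beta^2(2+4B)\varphi(\xi_s)=\frac\beta2\varphi(\xi_s)$. Given $\mathscr H_{s-1}$, the variable $e^{-\xi_s}$ has mean one, so $\varphi(\xi_s)$ has mean $k_s$. Therefore

$$
\mathbb E_p[e^{-\beta\xi_s}\mid\mathscr H_{s-1}]\le1-\beta k_s/2\le e^{-\beta\gamma/2}.
$$

Iterating and applying Markov's inequality proves part 1.

For part 2, take a $\gamma/12$-net. Keep the centers that are within $\gamma/12$ of some $R\in\mathcal F$ with $\mathcal K_p(R)\ge\chi\gamma$. By Lemma B.2, these centers have $k_s\ge5\gamma/6$. On the event in question, one of them has $\sum_{s\le t}\xi_s\le t\gamma/6$. Apply part 1 and a union bound. ∎

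**Definition B.4 (Chart).** A *chart* at $p$ is a family of bounded scores $S_u$, indexed by a ball about $0$ in some $\mathbb R^{D'}$, with the following properties.

- $S_0=R_p$.
- $S_u(z,a)$ is $C^2$ in $u$, with first and second derivatives bounded uniformly in $(u,z,a)$.
- There are $C_0,r_0>0$ such that each $R\in\mathcal F$ with $\|R-R_p\|_2\le r_0$ equals $S_u$ for some $u$ with $|u|_1\le C_0\|R-R_p\|_2$.

We always decrease $r_0$ so that the ball contains $\{|u|_1\le C_0r_0\}$.

**Lemma B.5 (Charts exist almost everywhere).** *Under (C3), $S_u=R_{p+u}$ is a chart at almost every $p$.*

*Proof.* Write $F(p)=R_p\in\mathbb B$, and let $m$ be the maximal rank of its differential $dF$ on $O$. If $m=0$, then $F$ is constant and the claim is trivial. Otherwise, by Lemma B.1, the rank of $dF$ equals the rank of the $L^2$ Gram matrix of the partial derivatives of $F$. That matrix is analytic, so the rank is $m$ outside a null set.

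*Local factorization.* Suppose that $\Pi:\mathbb B\to\mathbb R^m$ is bounded and linear, and that $\Pi F$ has rank $m$ at $q$. Complete $\Pi F$ to analytic coordinates $(\Pi F,y)$ that map a neighborhood of $q$ onto a box. Because $dF$ has rank at most $m$, the kernels of $dF$ and $d(\Pi F)$ agree there. Thus $F$ does not depend on $y$, and near $q$ it is an analytic function of $\Pi F$.

Now take a point $p_0$ of rank $m$. Let $\Pi$ be the $L^2$-orthogonal projection onto the range of $dF(p_0)$, identified isometrically with $\mathbb R^m$. Local factorization gives a neighborhood $O_0$ of $p_0$ on which $\Pi F$ is a submersion onto an open box $V$ and $F=\Phi\circ\Pi F$, with $\Phi:V\to\mathbb B$ analytic. Countably many such neighborhoods cover the points of rank $m$. It therefore suffices to treat almost every $p\in O_0$.

*Other preimages.* On the open set $(\Pi F)^{-1}(V)$, consider the analytic function

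$$
e(q)=\|F(q)-\Phi(\Pi F(q))\|_2^2 .
$$

Let $G$ be the union of the components on which $e\equiv0$. Let $E$ be the set of zeros of $e$ outside $G$. We claim that $\Pi F(E)$ is null in $\mathbb R^m$.

Critical points of $\Pi F$ contribute a null set, by Sard's theorem. Near a noncritical $q\in E$, local factorization gives $e=\tilde e\circ\Pi F$ with $\tilde e$ analytic on a box. The function $\tilde e$ is not identically zero, since $q\notin G$. Its zero set is therefore null. A countable cover proves the claim.

Since $\Pi F$ is a submersion on $O_0$, almost every $p\in O_0$ satisfies $\Pi F(p)\notin\Pi F(E)$. Fix such a point in the interior of $\mathcal P$. Any $q\in\mathcal P$ with $F(q)=F(p)$ is a zero of $e$ outside $E$, so it lies in $G$. The set $\mathcal P\setminus G$ is compact, so $\|F(q)-F(p)\|_2$ is bounded away from zero on it. Hence every $R\in\mathcal F$ sufficiently close to $R_p$ in $\|\cdot\|_2$ satisfies $R=\Phi(\Pi R)$.

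Let $\iota$ be a smooth local right inverse of $\Pi F$ with $\iota(\Pi R_p)=p$. For such $R$, the point $q=\iota(\Pi R)$ satisfies $F(q)=\Phi(\Pi R)=R$ and $|q-p|_1\le C_0\|R-R_p\|_2$. ∎

**Lemma B.6 (Local estimation error).** *If there is a chart at $p$, then $e_t=\|\widehat R_t-R_p\|_2$ satisfies, for some $C,c>0$ and all $t\ge1$ and $0<r\le r_0$,*

$$
\mathbb P_p(e_t>r_0)\le Ce^{-ct},\qquad \mathbb P_p(r/2<e_t\le r)\le Ce^{-ctr^2}.
$$

*Proof.* The first bound follows from Lemmas B.2(1) and B.3(2). For the second, let

$$
\mathcal S=\{u:|u|_1\le C_0r,\ S_u\in\mathcal F,\ \|S_u-R_p\|_2>r/2\},\qquad \Sigma_t(u)=\sum_{s\le t}\xi_s(S_u).
$$

By Lemma B.2, $k_s(S_u)\ge c_1r^2$ on $\mathcal S$, where $c_1=e^{-2B}/(16\chi)$.

All first and second partial derivatives of each summand of $\Sigma_t$ are bounded by a constant $L'$. The process $\nabla\Sigma_t(0)$ is a martingale, because the log-likelihood gradient has conditional mean zero at the truth. By Azuma's inequality, $|\nabla\Sigma_t(0)|_\infty\le tr$ except with probability $2D'e^{-tr^2/(2L'^2)}$. When this bound holds, $\Sigma_t$ is $C_1tr$-Lipschitz in $|\cdot|_1$ on $\{|u|_1\le C_0r\}$, with $C_1=1+L'C_0$.

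Take a maximal $c_1r/(4C_1)$-separated subset of $\mathcal S$. Its size is at most $(1+8C_0C_1/c_1)^{D'}$. If $r/2<e_t\le r$, then some $u\in\mathcal S$ has $\Sigma_t(u)\le0$. If the Lipschitz bound also holds, some point of the subset has $\Sigma_t\le c_1tr^2/4$. By Lemma B.3(1), this has probability at most $e^{-\beta c_1tr^2/4}$ for each point. ∎

**Lemma B.7 (Curvature terms are summable).** *Fix $p$ and $z$ with $\kappa_p(z)<\infty$.*

1. *Let $\nu_p(z,\epsilon)=\sup\{\Delta_p(z,a):\Delta_p(z,a)\le\epsilon\}$ and $\epsilon_k=\epsilon_04^{-k}$, where $\epsilon_0>0$. Then $\sum_{k\ge0}\nu_p(z,\epsilon_k)/\epsilon_k\le3\kappa_p(z)$.*
2. *Under (C3), suppose that $g_p(z,a)=0$ whenever $\Delta_p(z,a)=0$. For $M>0$ and $\delta_k=9^{-k-1}$,*
$$
\sum_{k\ge0}\delta_k^{-2}\,w_p(z,\delta_k)\,\mathbf 1\{w_p(z,\delta_k)\le2M\delta_k^2\}\le7M\kappa_p(z).
$$

*Proof.* Group the suboptimal responses by the dyadic interval $(b,2b]$ that contains their gap. There are $\kappa_p(z)$ groups. Each supremum is a maximum over groups, so it suffices to bound the contribution of one group.

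In part 1, a group contributes at most $\sum_{k:\epsilon_k>b}2b/\epsilon_k\le8/3$.

In part 2, let $g$ be the supremum of $g_p$ over the group, and let $y_k$ be the supremum of $\delta_kg_p-\Delta_p$ over it. Then $\delta_kg-2b\le y_k\le\delta_kg-b$. Only indices with $0<y_k\le2M\delta_k^2$ contribute, and these have $\delta_kg>b$.

At most one of them has $\delta_kg\le4b$, and it contributes at most $2M$. The others have $y_k\ge\delta_kg/2$, so $g/\delta_k\le4M$. Each contributes at most $g/\delta_k$, and this geometric series sums to at most $4.5M$. ∎

## Appendix C. Proofs for Section 4

### C.1 Theorem 4.1 and Propositions 4.2–4.3

*Proof of Theorem 4.1.* Suppose that $p\in\mathcal P_{\Delta_0}$, $R\in\mathcal F$ and $\mathcal G_p(R)>0$. At some $z$ we then have

$$
\Delta_0\le\Delta_p(z,a_R(z))\le2\|R-R_p\|_\infty .
$$

Lemma B.1 gives $\delta_*>0$, independent of $p$ and $R$, such that

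$$
\|R-R_p\|_2\ge\delta_* . \tag{3}
$$

By Lemma B.2(1), $\gamma_0=e^{-2B}\delta_*^2/4$ is a valid choice. For any valid $\gamma_0$, Lemma B.3(2) gives

$$
\mathbb E_p\mathcal G_p(\widehat R_t)\le\Delta_{\max}\min\{1,\ \mathcal N(\gamma/12)e^{-\beta\gamma t/4}\},\qquad t\ge1. \tag{4}
$$

The sum of these minima is at most the corresponding integral over $(0,\infty)$, which equals $4(1+\log\mathcal N(\gamma/12))/(\beta\gamma)$. The term $t=0$ adds at most $\Delta_{\max}$. ∎

*Proof of Proposition 4.2.* Under (C2), inequality (3) applies to every pair in the definition of $\mathfrak d(r;\varepsilon)$. Write

$$
R_q-R_p=\langle\lambda_{i,p},\bar\phi_q-\bar\phi_p\rangle+\langle\lambda_{i,q}-\lambda_{i,p},\bar\phi_q\rangle .
$$

If $M_\phi$ bounds the features, the triangle inequality gives $\mathfrak d(r;\varepsilon)^{1/2}\ge\delta_*-rM_\phi$. ∎

*Proof of Proposition 4.3.* Parameterize the segment affinely by $u\in[0,1]$, and let $V(u)=\mathbb E\,v_u(Z)$. This function is continuous and convex. It is not affine, since otherwise a selector optimal at $1/2$ would have zero regret at both ends. Its second derivative $V''$ is therefore a nonzero measure on $(0,1)$.

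Every selector $s$ satisfies

$$
\mathcal G_{u+\delta}(s)+\mathcal G_{u-\delta}(s)\ge V(u+\delta)+V(u-\delta)-2V(u)=\int(\delta-|y-u|)_+\,V''(dy).
$$

Take $\delta=1/(4B\sqrt t)$. By Lemma B.2(3), the histories under $u\pm\delta$ are within total variation distance $1/2$. The two expected regrets at time $t$ thus sum to at least half of the right side. Integrating over $u\in(\delta,1-\delta)$ gives

$$
\int_0^1\mathbb E_u\mathcal G_u(s_t)\,du\ge\frac{V''([2\delta,1-2\delta])}{64B^2t}.
$$

For large $t$, the numerator is bounded below by a positive constant that does not depend on the learner. Sum over $t<T$. ∎

### C.2 Lemma 4.5

Let $\mathbf e_1,\dots,\mathbf e_D$ be the coordinate vectors. For $\delta<\operatorname{dist}(p,\partial\mathcal P)$, define

$$
\sigma_l(z;p,\delta)=v_{p+\delta\mathbf e_l}(z)+v_{p-\delta\mathbf e_l}(z)-2v_p(z).
$$

Bound one of the first two maxima from below using a response $a$, and the other using $a_p(z)$. With the better of the two assignments, Taylor's formula gives

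$$
\sigma_l+L_2\delta^2\ge\delta\,\big|\partial_lR_p(z,a)-\partial_lR_p(z,a_p(z))\big|-\Delta_p(z,a).
$$

First take $a=a_p(z)$, and then take the supremum over $a$ and $l$. This yields

$$
\sigma_l+L_2\delta^2\ge0,\qquad w_p(z,\delta)\le\max_l\sigma_l+L_2\delta^2 . \tag{5}
$$

The function $p\mapsto\mathbb E\,v_p(Z)+\frac{L_2}2|p|_2^2$ is convex on every ball in $\mathcal P$. By Alexandrov's theorem, for almost every $p$,

$$
\mathbb E\,\sigma_l(Z;p,\delta)=O(\delta^2)\quad\text{as }\delta\downarrow0,\qquad l=1,\dots,D. \tag{6}
$$

By (5), $W_p(\delta)\le\sum_l(\mathbb E\sigma_l+L_2\delta^2)=O(\delta^2)$ for small $\delta$. For the remaining $\delta$, use $W_p(\delta)\le2L_1\delta$. ∎

We record two consequences of the bound $W_p(\delta)\le N_p\delta^2$.

**(a)** Multiplying $T$ by a fixed constant changes $\mathfrak C_p(T)$ by $O(1)$.

**(b)** For almost every $z$, every response with $\Delta_p(z,a)=0$ has $g_p(z,a)=0$. Indeed, $g_p(z,a)\le w_p(z,\delta)/\delta$ for such responses. As $\delta\downarrow0$, this ratio decreases to a limit with mean zero.

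### C.3 The upper bounds

Parts 1 and 2 of Theorem 4.6 follow from Lemma 4.5, Lemma B.5 and the next proposition.

**Proposition C.1.** *Let $S$ be a chart at $p$. Define $g,w,W,\mathfrak C$ as in Section 4.3, with $\nabla_uS_u|_{u=0}$ in place of $\nabla R_p$. If $W(\delta)\le N\delta^2$ for all $\delta>0$, then $\mathbb E_p\mathcal G_p(\widehat R_t)=O(1/t)$. If also $p\in\mathcal P_{\rm fin}$, then $\operatorname{Regret}^{\rm ERM}_p(T)=O(1+\mathfrak C(T))$.*

*Proof.* Let $L>0$ bound the operator norms of the Hessians of the chart. Suppose that $|u|_1\le r$ and that $a$ maximizes $S_u(z,\cdot)$. Comparing $a$ with $a_p(z)$ and applying Taylor's formula gives

$$
\Delta_p(z,a)\le r\,g(z,a)+Lr^2 .
$$

There are two cases. If $\Delta_p(z,a)\le2Lr^2$, then $\Delta_p(z,a)\le\nu_p(z,2Lr^2)$. Otherwise $\Delta_p(z,a)\le2rg(z,a)$, and so

$$
\Delta_p(z,a)\le4rg(z,a)-\Delta_p(z,a)\le w(z,4r).
$$

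Consequently, for $S_u\in\mathcal F$ with $|u|_1\le r$,

$$
\mathcal G_p(S_u)\le\omega(r):=W(4r)+\mathbb E\,\nu_p(Z,2Lr^2)\le(16N+2L)r^2 .
$$

Let $r_k=2^{-k}r_0$. For every $n\ge0$, Lemma B.6 gives

$$
\mathbb E_p\mathcal G_p(\widehat R_t)\le Ce^{-ct}+C\sum_{k=0}^n\omega(C_0r_k)e^{-ctr_k^2}+\omega(C_0r_{n+1}). \tag{7}
$$

Let $n\to\infty$ and use $\sum_kr_k^2e^{-ctr_k^2}=O(1/t)$. This proves the first claim.

For the second, choose $n$ with $4^n\le T<4^{n+1}$, and sum (7) over $1\le t<T$. The first and last terms contribute $O(1)$. Since $\sum_{t\ge1}e^{-ctr_k^2}\le1/(cr_k^2)$, we obtain

$$
\operatorname{Regret}^{\rm ERM}_p(T)\le C+C\sum_{k=0}^nr_k^{-2}W(4C_0r_k)+C\sum_{k\ge0}r_k^{-2}\,\mathbb E\,\nu_p(Z,2LC_0^2r_k^2).
$$

The last sum is finite, by Lemma B.7(1) and $\mathbb E\kappa_p(Z)<\infty$. For the other sum, put $b_k=(4C_0r_k)^{-2}$. Monotonicity of $W$ gives

$$
\tfrac34\,b_kW(b_k^{-1/2})\le\int_{b_k/4}^{b_k}W(t^{-1/2})\,dt .
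$$

These intervals are adjacent, and $b_n=O(T)$. By consequence (a), the sum is $O(1+\mathfrak C(T))$. ∎

### C.4 The lower bound

We prove part 3 of Theorem 4.6. Fix a learner $\mathsf A$, and set

$$
\delta_k=9^{-k-1},\qquad \tau=\frac1{100L_1^2},\qquad t_k=\lfloor\tau\delta_k^{-2}\rfloor .
$$

For large $k$, the window $t_{k-1}<t\le t_k$ contains at least $\tau\delta_k^{-2}/2$ rounds. Terms written $O(1)$ below may depend on $p$, on $\mathsf A$ and on the truncation level $N$. They do not depend on $n$ or $T$.

In Steps 1–3, fix a coordinate $l$ and a line parallel to $\mathbf e_l$, identified with $\mathbb R$. For $j\in\{0,1\}$, the level-$k$ intervals of grid $j$ are

$$
9^{-k}\,[\,m+j/2,\ m+1+j/2\,),\qquad m\in\mathbb Z .
$$

Because $9$ is odd, each of them is the union of nine level-$(k+1)$ intervals of the same grid. We call these its children. They have length $\delta_k$. We consider only intervals of large level whose closures lie in the interior of $\mathcal P$.

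**Step 1: the learner incurs regret on one child of each interval.** Let $Q$ have level $k$ and midpoint $c$. Let $Q^\circ=[c-3.5\delta_k,\ c+3.5\delta_k]$. For a selector $s$ and $q\in\overline Q$, define

$$
f_s(q)=\mathbb E\big(\Delta_q(Z,s(Z))+L_2(q-c)^2-21L_2\delta_k^2\big)_+,\qquad H(Q)=\inf_s\max_{q\in Q^\circ}f_s(q).
$$

As a function of $q$, the gap $\Delta_q(z,a)$ is a supremum of functions whose second derivatives are at least $-2L_2$. Hence $f_s$ is convex. Since $(q-c)^2\le21\delta_k^2$, we also have $f_s(q)\le\mathcal G_q(s)$.

The maximum of $f_s$ on $Q^\circ$ is attained at an endpoint. By convexity, $f_s$ is at least this maximum throughout the outer child adjacent to that endpoint. Thus each selector determines a side, left or right, such that $\mathcal G_q(s)\ge H(Q)$ on the whole outer child on that side. Break ties to the left.

Under truth $c$, one side is determined by $s_t$ with probability at least $1/2$ on average over the window. Call the outer child on that side *marked*. For $q\in Q$, Lemma B.2(3) bounds the total variation distance between the histories under $q$ and $c$, up to time $t_k$, by

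$$
\tfrac12\sqrt{t_k}\cdot4.5L_1\delta_k\le\tfrac14 .
$$

Therefore every $q$ in the marked child satisfies

$$
\sum_{t_{k-1}<t\le t_k}\mathbb E_q\mathcal G_q(s_t)\ge\frac\tau8\,\delta_k^{-2}H(Q). \tag{8}
$$

**Step 2: almost every point is marked often enough.** Fix a grid, an interval of level $k_0$ in it, and an integer $N\ge1$. Draw $p$ uniformly from this interval. For $k\ge k_0$, let $Q_k$ be the level-$k$ interval containing $p$, and put

$$
h_k=\min\{N,\ \delta_k^{-2}H(Q_k)\},\qquad \zeta_k=\mathbf 1\{p\text{ lies in the marked child of }Q_k\}.
$$

Given $Q_k$, the number $h_k$ is known and $\zeta_k=1$ with probability $1/9$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,

$$
\mathbb E\big[e^{-\zeta_kh_k/N}\mid Q_k\big]=1-\tfrac19\big(1-e^{-h_k/N}\big)\le e^{-h_k/(18N)}.
$$

It follows that $\exp\big(N^{-1}\sum_{k=k_0}^n(\frac1{18}-\zeta_k)h_k\big)$ is a nonnegative supermartingale. It is therefore almost surely bounded in $n$. The windows are disjoint, so (8) gives, for almost every $p$ and all $n$,

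$$
\operatorname{Regret}^{\mathsf A}_p(t_n+1)\ge\frac\tau8\sum_{k=k_0}^n\zeta_kh_k\ge\frac\tau{144}\sum_{k=k_0}^nh_k-O(1). \tag{9}
$$

There are countably many choices of grid, initial interval and $N$. Hence (9) holds for all applicable choices at almost every point of the line that is interior to $\mathcal P$.

**Step 3: comparison with second differences.** For each $p$ and $k$, one of the two grids has all its level-$k$ endpoints at distance at least $9\delta_k/4$ from $p$. For that grid, $p\pm\delta_k\in Q_k^\circ$.

For every response $a$, Taylor's formula gives $R_{p+\delta_k}(z,a)+R_{p-\delta_k}(z,a)\le2v_p(z)+L_2\delta_k^2$. Thus

$$
\Delta_{p+\delta_k}(z,a)+\Delta_{p-\delta_k}(z,a)\ge\sigma_l(z;p,\delta_k)-L_2\delta_k^2 .
$$

Average $f_s$ over the two points $p\pm\delta_k$, and use $x_++y_+\ge(x+y)_+$. For that grid we obtain

$$
\delta_k^{-2}H(Q_k)\ge y_{k,l}(p):=\tfrac12\,\delta_k^{-2}\,\mathbb E\big(\sigma_l(Z;p,\delta_k)-43L_2\delta_k^2\big)_+ .
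$$

Set $y_{k,l}(p)=0$ for the finitely many $k$ with $\delta_k\ge\operatorname{dist}(p,\partial\mathcal P)$. Averaging (9) over the two grids gives

$$
\inf_n\Big[\operatorname{Regret}^{\mathsf A}_p(t_n+1)-\frac\tau{288}\sum_{k=0}^n\min\{N,y_{k,l}(p)\}\Big]>-\infty. \tag{10}
$$

**Step 4: from lines to $\mathcal P$.** The regret at a fixed horizon is continuous in $p$. This follows from Lemma B.2(3) and the bound $|\mathcal G_p(s)-\mathcal G_q(s)|\le2\|R_p-R_q\|_\infty$. Each $y_{k,l}$ is Borel, so the set where (10) fails is Borel. By Fubini's theorem, for almost every $p$, (10) holds for all $l$ and $N$.

By (5) and (6), $\sup_{k,l}y_{k,l}(p)<\infty$ for almost every $p$. Choosing $N$ above this supremum removes the truncation.

Put $M=44L_2$ and $w_k=w_p(Z,\delta_k)$. By (5),

$$
\sum_{l=1}^Dy_{k,l}(p)\ge\tfrac12\delta_k^{-2}\,\mathbb E(w_k-M\delta_k^2)_+\ge\tfrac14\delta_k^{-2}W_p(\delta_k)-\tfrac14\delta_k^{-2}\,\mathbb E\big[w_k\mathbf 1\{w_k\le2M\delta_k^2\}\big]
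$$

for all large $k$. If $p\in\mathcal P_{\rm fin}$, the subtracted terms are summable, by consequence (b) and Lemma B.7(2). Averaging (10) over $l$ now gives

$$
\operatorname{Regret}^{\mathsf A}_p(t_n+1)\ge\frac{\tau}{1152\,D}\sum_{k=0}^n\delta_k^{-2}W_p(\delta_k)-O(1).
$$

Given a large $T$, choose $n$ with $t_n<T\le t_{n+1}$. Then $\delta_{n+1}^{-2}\ge T/\tau$. Monotonicity of $W_p$ and consequence (a) give

$$
80\sum_{k=0}^n\delta_k^{-2}W_p(\delta_k)\ge\int_{\delta_0^{-2}}^{\delta_{n+1}^{-2}}W_p(t^{-1/2})\,dt\ge\mathfrak C_p(T)-O(1).
$$

Regret is nondecreasing in the horizon, and $\tau/(1152\cdot80\,D)\ge10^{-7}/(DL_1^2)$. The finitely many small horizons are absorbed into $C_{p,\mathsf A}$. ∎

### C.5 Corollary 4.8

The subclass $\Theta\times\{\Lambda\}$ satisfies (C3) with parameter $\theta$, and all its truths lie in $\mathcal P_{\rm fin}$. Its sensitivities are

$$
g_p(z,a)=|\lambda_i|_\infty\,\big|\psi(x,a)-\psi(x,a_p(z))\big|_\infty .
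$$

By (1), its near-tie condition is equivalent to $\mathfrak I(\theta^\top\lambda_i)<\infty$ for all $i$. Part 3 of Theorem 4.6, applied to this subclass, gives necessity. It applies both to $\mathsf A$ and to ERM over the full class.

For sufficiency we need a chart for the full class. Let $\bar\psi$ be the $\pi_0$-centered embedding. For $u=(u_1,\dots,u_U)\in\mathbb R^{dU}$, put

$$
S_u(z,a)=R_p(z,a)+|\lambda_i|_\infty\langle u_i,\bar\psi(x,a)\rangle .
$$

Since each $\lambda_i\ne0$, the range of the linear map $u\mapsto S_u-R_p$ contains the span of $\mathcal F$. That span is finite-dimensional, and $\|\cdot\|_2$ is a norm on it by Lemma B.1. A linear right inverse on the span is therefore bounded, so $S$ is a chart at $p$.

The sensitivities of this chart are exactly the $g_p$ displayed above. Lemma 4.5, applied to the subclass, supplies the quadratic bound for almost every $\theta$. Proposition C.1 completes the proof. ∎

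## Appendix D. Proofs for Sections 5 and 6

*Proof of Corollary 5.1.* Offline ERM is the greedy fit with $\eta=0$, for which $\chi=1$. Part 1 is (4), and part 2 is Theorem 4.6(1). Running an offline learner on a growing reference log defines an online learner, so part 3 follows from Theorem 4.6(3). ∎

*Example 6.1.* Each truth has finitely many gap values. It therefore lies in some $\mathcal P_{\Delta_0}$, and Theorem 4.1 applies.

*Example 6.2.* The competing response has $g=2|x|_\infty\ge\sqrt2$ and $\Delta=2|\langle\lambda_i,x\rangle|$. For small $\delta$, we have $\mathbb P(\Delta\le\delta)\ge c\delta$. Hence $W_p(\delta)\ge(\sqrt2-1)c\delta^2$ and $\mathfrak C_p(T)=\Omega(\log T)$. Apply Theorem 4.6(3).

*Example 6.3.* This is a one-user model with head $(p,1)$ and representation $\frac a2(1,-x)$. The competing response has $g=1$ and $\Delta=|p-x|$. Thus

$$
\mathfrak C_p(T)=\sum_n\mu_nA_n,\qquad A_n=2^{-n}\sum_{m=0}^{2^n-1}F_T\big(|p-m2^{-n}|\big),\qquad F_T(y)=\int_1^T(t^{-1/2}-y)_+\,dt .
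$$

The function $F_T$ is nonincreasing and at most $\min\{1/y,2\sqrt T\}$. It equals $1/y-2+y$ on $[T^{-1/2},1]$. Take $T\ge16$.

For the upper bound, let $d_n=\operatorname{dist}(2^np,\mathbb Z)$. Treating the nearest grid point on each side separately gives

$$
A_n\le\frac2{d_n}+2\sum_{m=1}^{2^n}\min\Big\{\frac1m,\ 2^{1-n}\sqrt T\Big\}\le\frac2{d_n}+C\min\{n,\log T\}.
$$

Choose $b$ with $1/(2-\alpha)<b<1$. Then $\int_0^1\sum_n(\mu_n/d_n)^b\,dp<\infty$, so $\sum_n\mu_n/d_n<\infty$ for almost every $p$. Also $\sum_n\mu_n\min\{n,\log T\}=O((\log T)^\alpha)$.

For the lower bound, consider $n$ with $2^n\ge\sqrt T$. The grid points on the longer side of $p$ give

$$
A_n\ge\int_{T^{-1/2}}^{1/4}F_T(y)\,dy\ge\tfrac12\log T-2 .
$$

These $n$ have total mass $\Theta((\log T)^{\alpha-1})$. Hence $\mathfrak C_p(T)=\Theta((\log T)^\alpha)$ for almost every $p$, and Corollary 4.7 applies.

*Example 6.4.* With probability at least $e^{-2B}/(2K)$, the first slate contains both responses and the user chooses the worse one. The wrong score is then the unique ERM. It remains so until a slate contains the better response, which has probability at most $Ke^{-2\eta B}$ in each round. The expected number of wrong fits on this event is thus at least $e^{2\eta B}/K$, and each costs $2B$.

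*Example 6.5.* For $a\in[0,1]$, we have $g_p(a)=2|p-a|$ and $\Delta_p(a)=(p-a)^2$. Hence $W_p(\delta)=\delta^2$ for small $\delta$. The response $\star$ is optimal under every truth.
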